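# Risk savings and tail behavior of minimax estimators of a normal covariance matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the class of all minimax estimators of the covariance matrix of a nonsingular Wishart distribution of dimension $p\ge2$. Under Stein's loss and the quadratic loss, the saving of any estimator relative to the minimax risk satisfies a Hardy inequality on the cone of positive definite matrices. It follows, without regularity or equivariance conditions, that all minimax estimators agree asymptotically along almost every ray on which the population eigenvalues become infinitely dispersed.

The remaining results are for Stein's loss. A bounded function with bounded local ratios can be saved by a minimax estimator, up to a constant factor, if and only if it satisfies the Hardy inequality. A saving of order $1/\log^2N$ is possible at each of any $N$ prescribed matrices, and this order is optimal. For continuous corrections to the Stein–Dey–Srinivasan estimator that are homogeneous of degree $-1$ in the log eigenvalues, we determine exactly which ones occur as the leading term of a tail minimax estimator. Each of them also occurs for a minimax estimator. Finally, we find the largest saving that can be maintained at infinity, with its exact constant.

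**Keywords and phrases**

covariance matrix, Hardy inequality, infinite dispersion, minimax estimator, multiple shrinkage, Stein's loss, tail minimaxity.

## 1 Introduction

Suppose that $W$ has the Wishart distribution $W_p(n,\Sigma)$ with $n\ge p\ge2$, and that $\Sigma$ is estimated under Stein's loss or the quadratic loss,
$$L_1(\hat\Sigma,\Sigma)=\operatorname{tr}\hat\Sigma\Sigma^{-1}-\log|\hat\Sigma\Sigma^{-1}|-p,\qquad L_2(\hat\Sigma,\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1}-I)^2 .$$
An estimator is any measurable function of $W$, with positive definite values under $L_1$ and symmetric values under $L_2$. We write
$$W=TT'=GLG',\qquad \Sigma=\Gamma\Lambda\Gamma'.$$
Here $T$ is lower triangular with positive diagonal, $G$ and $\Gamma$ are orthogonal, and the diagonal matrices $L$ and $\Lambda$ contain the eigenvalues $l_1\ge\dots\ge l_p$ and $\lambda_1\ge\dots\ge\lambda_p$.

Among the estimators $T\Phi T'$ with constant $\Phi$, the best has $\Phi=D=\operatorname{diag}(\delta_1,\dots,\delta_p)$. It is minimax, with a constant risk $\bar R$. This is due to James and Stein (1961) for $L_1$ and to Olkin and Selliah (1977) for $L_2$. For $L_1$,
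$$\delta_i=1/b_i,\qquad b_i=n+p+1-2i,$$
and the estimator $GDLG'$ of Stein and of Dey and Srinivasan (1985) is also minimax. We call
$$S(\Sigma)=\bar R-R(\hat\Sigma,\Sigma)$$
the *saving* of $\hat\Sigma$, where $R$ is the risk. Minimaxity means $S\ge0$.

Takemura and Sheena (2002) derived the limit distribution of $(G,L)$ as
$$\rho(\Sigma)=\max_i\lambda_{i+1}/\lambda_i\to0 .$$
Their aim was to show that minimax estimators all resemble $GDLG'$ in this limit. They did so assuming that several limits exist and that the eigenvectors of the estimator match the sample eigenvectors to first order. They suspected that multiple shrinkage could defeat the conclusion in general. They also asked for sufficient conditions for tail minimaxity, like those of Berger (1976) for location vectors. Sheena and Takemura (2008) extended the distribution theory to dispersion in blocks.

We approach these questions through a more general one: which functions can a minimax estimator save? For Stein's loss we answer it, up to constants and local averaging, by a single inequality that does not involve $n$. We then remove the regularity conditions from the uniqueness result, confirm the suspicion about multiple shrinkage, and characterize the possible tails. The Hardy inequality and the uniqueness result hold for both losses. The constructions and the sharp results are proved for Stein's loss only.

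Several of our tools have a long history. Brown (1971, 1979), Brown and Hwang (1982) and Eaton (1992) compared Bayes risks with Dirichlet forms in the study of admissibility. Levit (1980) and Bickel (1981) related second order minimaxity to Dirichlet eigenvalues. Least favorable sequences on the triangular group are treated by Tsukuma and Kubokawa (2015) and Maruyama and Strawderman (2018). Komaki (2009) used superharmonic functions on the $2\times2$ positive definite matrices for prediction. Dey and Srinivasan (1985) applied James–Stein shrinkage to the log eigenvalues when $p\ge3$. Multiple shrinkage of a normal mean is due to George (1986); see Bhagwat et al. (2026) for a recent development.

Section 2 describes the savings of minimax estimators, and Section 3 treats tail minimaxity. The proofs are collected in Section 4, except for two technical lemmas, which are proved in the Appendix.

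## 2 Savings of minimax estimators

Let $\mathcal P$ be the set of positive definite matrices, with the Riemannian metric $\operatorname{tr}(\Sigma^{-1}d\Sigma)^2$ and the measure $\nu(d\Sigma)=|\Sigma|^{-(p+1)/2}d\Sigma$. Both are invariant under all congruences. The squared distance $d(\Sigma_1,\Sigma_2)^2$ is the sum of the squared logarithms of the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. For $f\in C_c^1(\mathcal P)$ put
$$\mathcal E(f)=\int\big(|\nabla f|^2-\sigma_pf^2\big)\,d\nu,\qquad \sigma_p=\frac{p(p^2-1)}{48}.$$
The number $\sigma_p$ is the bottom of the spectrum of the Laplacian on $\mathcal P$, so $\mathcal E\ge0$. Below, $c_p$ and $C_p$ are positive constants depending only on $p$. Other constants may also depend on $n$ and the loss.

**Theorem 1** *Under $L_1$ or $L_2$ there is a constant $C$ such that the saving of every estimator satisfies*
$$\int Sf^2\,d\nu\le C\,\mathcal E(f),\qquad f\in C_c^1(\mathcal P).\tag{1}$$
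*Under $L_1$ one can take $C=C_p/n^2$.*

For Stein's loss there is a converse.

**Theorem 2** *Let $V$ be measurable with $0\le V\le1$, and suppose that $\int Vf^2d\nu\le\mathcal E(f)$ for all $f\in C_c^1(\mathcal P)$. Under $L_1$ there is a minimax estimator with*
$$S(\Sigma)\ge c_p\,n^{-2}\,E_\Sigma[V(W/n)]\qquad\text{for all }\Sigma .$$

For a nonnegative function $V$, let $s(V)$ be the supremum of the numbers $s$ such that some minimax estimator has $S\ge sV$ everywhere. Let $H(V)$ be the infimum of $\mathcal E(f)/\int Vf^2d\nu$.

**Corollary 1** *Let $V$ be measurable with $0<V\le1$, and let $V(\Sigma_1)\le MV(\Sigma_2)$ whenever $d(\Sigma_1,\Sigma_2)\le1$. Under $L_1$,*
$$c_pM^{-1}\min\{H(V),1\}\le n^2s(V)\le C_pH(V).$$

Indeed, the upper bound is Theorem 1. For the lower bound apply Theorem 2 to $\min\{H(V),1\}V$. The probability that $d(W/n,\Sigma)\le1$ is positive, is free of $\Sigma$, and tends to one as $n\to\infty$.

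Two lemmas let us pass between integrals and individual parameter values.

**Lemma 1** *Under $L_1$ or $L_2$, if $R(\hat\Sigma,2\Sigma)<\infty$ and $d(\Sigma,\Sigma_1)\le1/2$, then*
$$|S(\Sigma_1)-S(\Sigma)|\le C\{1+R(\hat\Sigma,2\Sigma)\}\,d(\Sigma,\Sigma_1).$$

**Lemma 2** *Let $f\in C^1_c(\mathcal P)$, and let $f^*$ be the decreasing rearrangement of $|f|$ with respect to $\nu$. Then*
$$\int_0^\infty\frac{f^*(v)^2}{\log^2(e+v)}\,dv\le C_p\,\mathcal E(f).$$

Suppose that a gain is wanted at each of $N$ candidate matrices. Averaging $N$ minimax estimators, one for each candidate, guarantees a saving of order $1/N$. Much more is possible.

**Theorem 3** *Under $L_1$ there are positive constants $c,C$, depending only on $n$ and $p$, with the following properties.*

*(i) For every sequence $\Sigma_1,\Sigma_2,\dots$ in $\mathcal P$, some minimax estimator has $S(\Sigma_j)\ge c/\log^2(j+1)$ for all $j$.*

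*(ii) For every $N$ there are $\Sigma_1,\dots,\Sigma_N$ such that every minimax estimator has $\min_jS(\Sigma_j)\le C/\log^2(N+1)$.*

The logarithm reflects the exponential growth of the volume of balls in $\mathcal P$.

## 3 Application to tail minimaxity

We call $\hat\Sigma$ *tail minimax* if there is $\rho_0>0$ such that $S(\Sigma)\ge0$ whenever $\rho(\Sigma)<\rho_0$. Put
$$\Psi(W)=L^{-1/2}G'\,\hat\Sigma(W)\,GL^{-1/2}.$$
The estimator $GDLG'$ corresponds to $\Psi\equiv D$. The signs of the columns of $G$ do not matter in what follows. Let $\Omega=\{\omega\in\mathbb R^p:\omega_1>\dots>\omega_p\}$, and let $d\Gamma$ be the invariant probability on the orthogonal group.

**Theorem 4** *Let $\hat\Sigma$ be tail minimax under $L_1$ or $L_2$. For $\omega\in\Omega$ put $\Sigma_s=\Gamma\operatorname{diag}(e^{s\omega_1},\dots,e^{s\omega_p})\Gamma'$. As $s\to\infty$, for every compact $K\subset\Omega$,*
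$$\int_K\int S(\Sigma_s)\,d\Gamma\,d\omega=O(s^{-2}).\tag{2}$$
*Moreover, for almost every $(\Gamma,\omega)$,*
$$R(\hat\Sigma,\Sigma_s)\to\bar R\qquad\text{and}\qquad\Psi(W)\to D\ \text{ in probability under }\Sigma_s .$$

Thus the agreement found by Takemura and Sheena (2002) follows from tail minimaxity alone, once a null set of rays is excluded. The next theorem shows that some exclusion is needed.

**Theorem 5** *Let the loss be $L_1$. If $p=2$, every orthogonally equivariant tail minimax estimator satisfies $S(\Sigma)\to0$ and $\Psi(W)\to D$ in probability as $\rho(\Sigma)\to0$. If $p\ge3$, there is an orthogonally equivariant minimax estimator for which both conclusions fail.*

For the rest of this section the loss is $L_1$. We now ask how $\Psi$ can approach $D$. The appropriate coordinates are
$$y_i(W)=\tfrac12b_i\log l_i,\qquad y_i(\Sigma)=\tfrac12b_i\log\lambda_i .$$
They range over the closure of the open cone
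$$\mathcal C=\{y\in\mathbb R^p:\delta_1y_1>\dots>\delta_py_p\}.$$
For a vector field $\gamma$ put
$$\mathcal D\gamma=2\operatorname{div}\gamma+|\gamma|^2 .$$
This is the operator that Stein (1981) used for a normal mean. The following sufficient condition for minimaxity comes from the unbiased risk estimate, as in Dey and Srinivasan (1985).

**Lemma 3** *There is $\varepsilon_0\in(0,1/2]$ with the following property. If $\xi:\overline{\mathcal C}\to\mathbb R^p$ is locally Lipschitz, $|\xi|\le\varepsilon_0$ and $\operatorname{div}\xi\le0$, then the estimator $\hat\Sigma_\xi$ defined by $\Psi=D\{I+\operatorname{diag}\xi(y(W))\}$ has*
$$S(\Sigma)\ge-E_\Sigma\big[(\tfrac12\mathcal D\xi+|\xi|^3)(y(W))\big].$$

Let $\gamma:\mathcal C\to\mathbb R^p$ be continuous, with $\gamma(sy)=\gamma(y)/s$ for $s>0$. We say that an estimator has *tail* $\gamma$ if, with $y=y(W)$,
$$\Psi(W)=D\{I+\operatorname{diag}\gamma(y)\}+o(1/|y|)\qquad\text{as }|y|\to\infty,$$
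uniformly in $G$ and for $y/|y|$ in compact subsets of $\mathcal C$.

**Theorem 6** *Under $L_1$, the following are equivalent for every such $\gamma$.*

*(i) Some tail minimax estimator has tail $\gamma$.*

*(ii) Some orthogonally equivariant minimax estimator has tail $\gamma$.*

*(iii) $\mathcal D\gamma\le0$ on $\mathcal C$ in the sense of distributions.*

The theorem characterizes leading terms. It does not assert that every choice of the remainder gives a tail minimax estimator.

For example, the James–Stein tail $-cy/|y|^2$ is possible exactly when $0\le c\le2(p-2)$. The tail $c\nabla\log(\delta_iy_i-\delta_{i+1}y_{i+1})$ is possible exactly when $0\le c\le2$, and this holds also for $p=2$. For $c>0$ the latter correction moves two adjacent estimated eigenvalues apart. The opposite correction, which would shrink them together, is never tail minimax.

Condition (iii) places no restriction at the boundary of $\mathcal C$, and this determines the largest possible saving. Write the first Dirichlet eigenvalue of the spherical domain $\mathcal C\cap\{|y|=1\}$ as $\kappa(\kappa+p-2)$ with $\kappa>0$.

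**Theorem 7** *Under $L_1$, every estimator satisfies*
$$\liminf_{\rho(\Sigma)\to0}|y(\Sigma)|^2S(\Sigma)\le\tfrac12(p+2\kappa-2)^2 .$$
*There is an orthogonally equivariant minimax estimator with*
$$\liminf_{|y(\Sigma)|\to\infty}|y(\Sigma)|^2S(\Sigma)=\tfrac12(p+2\kappa-2)^2 .$$

For the best James–Stein tail, $-\frac12|y|^2\mathcal D\gamma=\frac12(p-2)^2$. The optimal estimator therefore behaves as if the dimension were $p+2\kappa$.

The number $\kappa$ is the degree of the positive homogeneous harmonic function on $\mathcal C$ that vanishes on the boundary. For $p=2$ the cone is a half plane and $\kappa=1$. For $p=3$ it is a wedge, and
$$\kappa=\pi\Big/\arccos\frac{\delta_2^2}{\{(\delta_1^2+\delta_2^2)(\delta_2^2+\delta_3^2)\}^{1/2}} .$$
As $n\to\infty$ the cone tends to $\Omega$, whose harmonic function is $\prod_{i<j}(y_i-y_j)$. Hence $p+2\kappa\to p^2$.

## 4 Proofs

We regard a function on $\mathcal P$ also as a function of the Cholesky factor. Its gradient at $TT'$ is represented by the symmetric matrix $\nabla f$ for which
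$$\frac{d}{du}f\big(T(I+uE)T'\big)\Big|_{u=0}=\langle E,\nabla f\rangle=\operatorname{tr}(E\nabla f)$$
for all symmetric $E$. We write $\|\cdot\|$ for the Frobenius norm of a matrix, so that $|\nabla f|=\|\nabla f\|$.

Put $a_i=(p+1-2i)/2$, $A_0=\operatorname{diag}(a_i)$ and $\psi(T)=\prod t_{ii}^{-a_i}$. Then $\nabla\log\psi=-A_0/2$ and $|a|^2=4\sigma_p$. The measure $\mu=\psi^2\nu$ is proportional to $\prod t_{ii}^{-(p-i+1)}dT$, which is right Haar measure on the triangular group. Invariance under $T\mapsto T\exp(uA_0/2)$ gives
$$\int\langle A_0,\nabla\phi\rangle\,d\mu=0,\qquad\phi\in C_c^1 .\tag{3}$$
Expanding the gradients and applying (3) to $\chi\phi$, we obtain the ground state identity
$$\int\big\{\langle\nabla(\psi\chi),\nabla(\psi\phi)\rangle-\sigma_p\psi^2\chi\phi\big\}\,d\nu=\int\langle\nabla\chi,\nabla\phi\rangle\,d\mu\tag{4}$$
for $\chi\in C^1$ and $\phi\in C_c^1$.

For any Cholesky factor $Z$ and $\chi\in C_c^1$ we also have
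$$\int\{\chi(TZ)-\chi(T)\}^2\mu(dT)\le d(I,ZZ')^2\int|\nabla\chi|^2d\mu .\tag{5}$$
To see this, let $Z_uZ_u'$, $0\le u\le1$, be the geodesic from $I$ to $ZZ'$. The curve $TZ_uZ_u'T'$ has speed $d(I,ZZ')$. Integrate the derivative of $\chi$ along it, and use the Schwarz inequality and the right invariance of $\mu$.

Now write $\Sigma=\Theta\Theta'$ and $T=\Theta Z$. By the Bartlett decomposition the entries of $Z$ are independent, with $z_{ii}^2\sim\chi^2_{n-i+1}$ and $z_{ij}\sim N(0,1)$ for $i>j$. Any estimator can be written as $T\Phi(T)T'$. Its loss is $\ell(\Phi(T))$, where $\ell(\Phi)$ denotes the loss of $Z\Phi Z'$ at $I$. Put
$$X_\Phi=\ell(\Phi)-\ell(D).$$
In expressions involving $X_\Phi$, the expectation is over $Z$ with $\Phi$ fixed. Note that $E\ell(D)=\bar R$.

**Lemma 4** *There is $K>0$ such that, with $w=K+2\ell(D)$,*
$$-E[h^2X_\Phi]\le E[w(h-h_0)^2]\tag{6}$$
*for every $\Phi$, every bounded function $h$ of $Z$ and every constant $h_0$. Under $L_1$ one can take $K=C_p/n$.*

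**Proof of Lemma 4**

Write $X=X_\Phi$. Since $X\ge-\ell(D)$, we have $X+w\ge w/2$. Minimizing over $h$ gives
$$Xh^2+w(h-h_0)^2\ge h_0^2\,\frac{Xw}{X+w}.$$
It therefore suffices to show that $E[Xw/(X+w)]\ge0$. We have the two lower bounds
$$\frac{Xw}{X+w}\ge X-\frac{2X^2}{K},\qquad \frac{Xw}{X+w}\ge\tfrac12\min(X_+,K)-2\ell(D).$$
Take $K\ge8\bar R$. It is then enough that each $\Phi$ satisfies one of the conditions
$$2EX^2\le K\,EX,\qquad P(X\ge8\bar R)\ge\tfrac12 .\tag{7}$$

Fix a compact set of Cholesky factors of probability at least $1/2$. On this set, $X_\Phi\to\infty$ uniformly as $\Phi$ leaves the compact subsets of the action space. So the second condition holds outside a compact convex set containing $D$.

On that convex set, $EX^2\le C\|\Phi-D\|^2$. Also $EX\ge c\|\Phi-D\|^2$, because $E\ell(\Phi)$ has a positive definite Hessian and is minimized at $D$. Hence the first condition holds there when $K$ is large.

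It remains to bound $K$ under $L_1$ for large $n$. Put $B=D^{-1}=E[Z'Z]$. Then
$$X=L_1(\Phi,D)+\operatorname{tr}\{(Z'Z-B)(\Phi-D)\}.\tag{8}$$
Let $x=EX=L_1(\Phi,D)$. The entries of $D^{1/2}Z'ZD^{1/2}$ have variances at most $C_p/n$, and $\|B^{1/2}\Phi B^{1/2}-I\|^2\le C_p(x+x^2)$. Thus
$$\operatorname{Var}X\le C_p(x+x^2)/n .$$
Furthermore,
$$\ell(D)=\sum_i\{\delta_iz_{ii}^2-\log(\delta_iz_{ii}^2)-1\}+\sum_{i>j}\delta_jz_{ij}^2$$
has $L^2$ norm at most $C_p/n$. In particular $\bar R\le C_p/n$.

Choose $K_1=K_1(p)$ large. If $x\ge K_1/n$ and $n$ is large, Chebyshev's inequality gives $P(X\ge x/2)\ge1/2$, and the second condition in (7) follows. If $x\le K_1/n$, then $EX^2\le C_px/n$, and the first condition holds with $K$ of order $1/n$. ∎

**Proof of Theorem 1**

Let $\chi=f/\psi$. The substitution $T=\Theta Z$ preserves $\mu$, so
$$\int S\chi^2d\mu=-\int E\big[\chi(TZ^{-1})^2X_{\Phi(T)}\big]\,\mu(dT).\tag{9}$$
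The interchange of integrals is valid because the losses are nonnegative and the term containing $\ell(D)$ is finite.

Apply (6) with $h=\chi(TZ^{-1})$ and $h_0=\chi(T/\sqrt n)$, and undo the substitution. By (5) and (4), we obtain (1) with
$$C=E\big[w\,d(I,ZZ'/n)^2\big].$$
This is finite, since the logarithms of Wishart eigenvalues have all moments.

Factor $Z/\sqrt n$ into elementary triangular matrices and a diagonal matrix. The triangle inequality gives
$$d(I,ZZ'/n)\le\sum_i|\log(z_{ii}^2/n)|+\sqrt2\sum_{i>j}|z_{ij}|/z_{jj}.$$
For fixed $p$ the right side has $L^4$ norm $O(n^{-1/2})$ as $n\to\infty$. Under $L_1$, the weight $w$ has $L^2$ norm $O(1/n)$. Hence $C\le C_p/n^2$. ∎

**Proof of Theorem 2**

By invariance, $V_n(W)=V(W/n)$ satisfies the same hypothesis as $V$. We use the Allegretto–Piepenbrink theorem (see Agmon (1983)). It states that, on a connected noncompact Riemannian manifold, if $q$ is bounded and $\int(|\nabla f|^2-qf^2)\ge0$ for all test functions, then $\Delta u+qu=0$ has a positive weak solution.

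Take $q=\sigma_p+V_n$. Harnack's inequality and the interior gradient estimate (Gilbarg and Trudinger (1983), Theorems 8.20 and 8.32) show that $u\in C^1$ and $|\nabla u|\le C_pu$. The constant is the same at every point, because $\mathcal P$ is homogeneous and $0\le q\le\sigma_p+1$.

Put $\chi=u/\psi$ and $Y=\nabla\log\chi$, so that $\|Y\|\le C_p$. By (4),
$$\int\langle\nabla\chi,\nabla\phi\rangle\,d\mu=\int V_n\chi\phi\,d\mu .$$
Replacing $\phi$ by $\phi/\chi$ gives
$$\int\langle Y,\nabla\phi\rangle\,d\mu=\int(V_n+\|Y\|^2)\phi\,d\mu,\qquad\phi\in C_c^1.\tag{10}$$
The density $k$ of $W$ with respect to $\mu$ is proportional to $|W|^{n/2}\exp(-\frac12\operatorname{tr}\Sigma^{-1}W)\,\psi^{-2}$. Therefore $2\nabla\log k=B-Z'Z$. Both $k$ and $|\nabla k|$ are integrable and $Y$ is bounded, so cutoff functions extend (10) to $\phi=k$. This yields
$$E_\Sigma\operatorname{tr}\{(Z'Z-B)Y(T)\}=-2E_\Sigma[V_n+\|Y\|^2].$$

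Define
$$\hat\Sigma=T\{D+\varepsilon Y(T)\}T',$$
where $\varepsilon=c_p/n^2$ is so small that $\varepsilon b_1\|Y\|\le1/2$ and $\varepsilon b_1^2\le2$. This estimator is positive definite. Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, we have $L_1(D+\varepsilon Y,D)\le\varepsilon^2b_1^2\|Y\|^2$. By (8),
$$S(\Sigma)\ge2\varepsilon E_\Sigma V_n+(2\varepsilon-\varepsilon^2b_1^2)E_\Sigma\|Y\|^2\ge2\varepsilon E_\Sigma V_n .\qquad∎$$

**Proof of Lemma 1**

By invariance we may take $\Sigma=I$. On the ball $d(I,\Sigma_1)\le1/2$ we have $e^{-1/2}I\le\Sigma_1\le e^{1/2}I<2I$. Hence the Wishart density at $\Sigma_1$ and its derivatives in $\Sigma_1$ are bounded by a constant times the density at $2I$.

The loss at $\Sigma_1$ and its derivatives in $\Sigma_1$ are bounded by $C\{1+L_i(\hat\Sigma,2I)\}$. This follows from
$$\operatorname{tr}\hat\Sigma\le C\{1+L_1(\hat\Sigma,2I)\},\qquad\|\hat\Sigma\|^2\le C\{1+L_2(\hat\Sigma,2I)\}.$$
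Differentiation under the integral sign proves the lemma. ∎

Lemma 2 is proved in Appendix A.

**Proof of Theorem 3**

(i) Let
$$V(\Sigma)=\sup_j\frac{1\{d(\Sigma,\Sigma_j)\le1\}}{\log^2(j+2)} .$$
All unit balls have the same volume, so the decreasing rearrangement of $V$ is at most $C/\log^2(e+v)$. The Hardy–Littlewood rearrangement inequality and Lemma 2 give $\int Vf^2d\nu\le C\mathcal E(f)$. Apply Theorem 2 to a small constant multiple of $V$. Under $\Sigma_j$, the event $d(W/n,\Sigma_j)\le1$ has a fixed positive probability, and (i) follows.

(ii) We first rewrite (1) in spectral coordinates. With $t_i=\log\lambda_i$, the measure $\nu$ is proportional to $J(t)\,dt\,d\Gamma$, where
$$J(t)=\prod_{i<j}2\sinh\frac{t_i-t_j}2=\det(e^{a_jt_i}).$$
The determinant shows that $\Delta J=4\sigma_pJ$ for the Euclidean Laplacian. The product shows that $\log J$ is concave on $\Omega$. Thus
$$\frac{\Delta\sqrt J}{\sqrt J}=\frac{\Delta J}{4J}+\frac14\Delta\log J\le\sigma_p .$$
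Take $f=\phi(t)/\sqrt{J(t)}$ in (1) and integrate by parts. We obtain
$$\int\!\!\int S\big(\Gamma\operatorname{diag}(e^{t_i})\Gamma'\big)\,\phi(t)^2\,d\Gamma\,dt\le C\int|\nabla\phi|^2dt,\qquad\phi\in C_c^1(\Omega).\tag{11}$$

Let $s\ge2$ and $\phi(t)=\phi_0(t/s)$, where $\phi_0$ is fixed and supported in $\Omega\cap\{|t|<1\}$. By (11), every minimax estimator has $S\le C/s^2$ somewhere in the ball $d(I,\Sigma)\le s$. A maximal $s^{-2}$-separated subset of this ball has at most $e^{C's}$ points, by comparison of volumes. By Lemma 1, $S\le C/s^2$ at one of these points, with a larger $C$. Take $s=(\log N)/C'$. For bounded $N$ the claim follows from $S\le\bar R$. ∎

The next lemma compares the two decompositions of $W$, and is proved in Appendix B. The matrix $O=T^{-1}GL^{1/2}$ is orthogonal, and $\Psi=O'\Phi O$. Let $r(W)=\max_il_{i+1}/l_i$, and let the subscript $[k]$ denote a leading $k\times k$ block.

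**Lemma 5** *Put $\zeta(W)=\max_k l_1\cdots l_k/|W_{[k]}|$. Then $o_{ij}^2\le r(W)\zeta(W)$ for $i\ne j$, and $\zeta(W)\le\max_k(\det G_{[k]})^{-2}$.*

**Proof of Theorem 4**

Use (11) with $\phi(t)=\phi_0(t/s)$, where $\phi_0\in C_c^1(\Omega)$ equals one on $K$. For large $s$ we have $S\ge0$ on the support, and (2) follows.

Integrating (2) in $s$ shows that $s\mapsto S(\Sigma_s)$ is integrable at infinity for almost every $(\Gamma,\omega)$. For large $s$ this function is nonnegative. It is also Lipschitz by Lemma 1, because $\rho(2\Sigma)=\rho(\Sigma)$. Hence it tends to zero.

Now apply this conclusion to $\frac12(\hat\Sigma+TDT')$, which is tail minimax by convexity. Under $L_1$ and $L_2$ respectively, its saving is
$$\tfrac12S+E_\Sigma\Big[\log\Big|\frac{\Phi(T)+D}2\Big|-\tfrac12\log|\Phi(T)D|\Big],\qquad \tfrac12S+\tfrac14E_\Sigma\|Z(\Phi(T)-D)Z'\|^2 .\tag{12}$$
The first integrand is nonnegative, and is bounded away from zero outside any neighborhood of $D$. In the second, $Z$ is nonsingular and has a fixed distribution. In either case $\Phi(T)\to D$ in probability along almost every ray.

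By Corollary 1 and Theorem 1 of Takemura and Sheena (2002), $r(W)\to0$ and $G\to\Gamma$ in probability, up to the signs of the columns. Almost every $\Gamma$ has nonzero leading principal minors. For such $\Gamma$, Lemma 5 shows that the off-diagonal entries of $O$ tend to zero in probability. Hence $\Psi=O'\Phi O\to D$. ∎

**Proof of Theorem 5**

Let $p=2$. For an orthogonally equivariant estimator, $S$ is a function of $t=(\log\lambda_1,\log\lambda_2)$. As $\rho\to0$, it is nonnegative on a disc in $\Omega$ with center $t$ and radius $s\to\infty$. In the plane there are test functions supported in this disc, equal to one on the concentric unit disc, with $\int|\nabla\phi|^2=O(1/\log s)$. By (11), the integral of $S$ over the unit disc tends to zero. Lemma 1 then gives $S\to0$.

Apply this to the average of $\hat\Sigma$ and the minimax estimator $GDLG'$. Its saving is at least the first expression in (12), with $\Psi$ in place of $\Phi$. Hence $\Psi\to D$ in probability.

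Let $p\ge3$. Following the mixture idea of George (1986), fix $v\in\mathcal C$ and put
$$u_0(y)=(A^2+|y|^2)^{-(p-2)/2},\qquad u(y)=\sum_{j\ge1}2^{-j}u_0(y-4^jv),\qquad\xi=\nabla\log u .$$
We have $\Delta u_0<0$, $|\xi|\le(p-2)/(2A)$ and $\operatorname{div}\xi=\Delta u/u-|\xi|^2$. For large $A$, Lemma 3 shows that $\hat\Sigma_\xi$ has
$$S(\Sigma)\ge E_\Sigma[-(\Delta u/u)(y(W))]\ge0 .$$

As $j\to\infty$, $2^ju(4^jv+\cdot)\to u_0$ locally uniformly together with two derivatives, since the other terms contribute $O(2^{-j})$. Choose $\Sigma_j$ with $y(\Sigma_j)=4^jv$, so that $\rho(\Sigma_j)\to0$. By Theorem 2 of Takemura and Sheena (2002), the ratios $l_i/\lambda_i$ converge in law to independent $\chi^2_{n-i+1}$ variables. Thus $y(W)-4^jv$ converges to a random vector with a density. It follows that $\liminf S(\Sigma_j)>0$, and that $\xi(y(W))$ does not tend to zero in probability. ∎

**Proof of Lemma 3**

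Put $\phi_i=\delta_i(1+\xi_i)$. Choose $\varepsilon_0$ so that $|\xi|\le\varepsilon_0$ implies $\phi_1\le\dots\le\phi_p$. The density $q$ of $t=(\log l_i)$ is proportional to
$$\prod_il_i^{(n-p+1)/2}\prod_{i<j}(l_i-l_j)\int\exp(-\tfrac12\operatorname{tr}\Sigma^{-1}GLG')\,dG .$$
If $g_i$ is the $i$th column of $G$, differentiation gives
$$E_\Sigma[l_ig_i'\Sigma^{-1}g_i\mid L]=n-p+1+2\sum_{j\ne i}\frac{l_i}{l_i-l_j}-2\frac{\partial\log q}{\partial t_i}.$$
The density vanishes on the boundary of $\Omega$ and has an integrable gradient. The field $\phi$ is bounded, and $2\sum_i\partial\phi_i/\partial t_i=\operatorname{div}\xi\le0$. We may therefore integrate by parts, using cutoff functions and monotone convergence. The result is
$$-S(\Sigma)=E_\Sigma\Big[\operatorname{div}\xi+\sum_i\{\xi_i-\log(1+\xi_i)\}-2\sum_{i<j}\frac{l_j(\phi_j-\phi_i)}{l_i-l_j}\Big].$$
The last sum is nonnegative, and $x-\log(1+x)\le x^2/2+|x|^3$ for $|x|\le1/2$. ∎

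Theorems 6 and 7 require a sharp form of (1) for slowly varying priors. Write $T=U\operatorname{diag}(t_{ii})$ with $U$ unit lower triangular, and put $\tilde y_i=b_i\log t_{ii}$. Then $\mu$ is a constant multiple of $dU\,d\tilde y$, and from now on we take the constant to be one. Fix a smooth compactly supported $g$ with $\int g^2dU=1$. For $f\in C_c^\infty(\mathcal C)$ put
$$\chi_s=g(U)f(\tilde y/s).$$

On the support of $\chi_s$, the ratios $t_{ii}/t_{jj}$ with $i>j$ are $O(e^{-cs})$. By the minimax characterization of eigenvalues, $l_i/t_{ii}^2$ is bounded above and below there. Hence on this support
$$y(TT')=\tilde y+O(1),\qquad r(TT')=O(e^{-cs}),\qquad\zeta(TT')=O(1).\tag{13}$$

**Lemma 6** *Under $L_1$, every estimator satisfies*
$$\limsup_{s\to\infty}s^{2-p}\int S\chi_s^2\,d\mu\le2\int|\nabla f|^2dx .$$
*If the estimator has tail $\gamma$, the right side can be replaced by $\int\{\gamma\cdot\nabla(f^2)-\frac12|\gamma|^2f^2\}\,dx$.*

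**Proof of Lemma 6**

Let $T$ have coordinates $(U,sx)$, and put
$$h_s=\chi_s(TZ^{-1}),\qquad h_0=g(U)f(x),\qquad\eta_i=b_i\log z_{ii}.$$
Write $Z^{-1}=N\operatorname{diag}(z_{ii}^{-1})$ and $F=\operatorname{diag}(t_{ii})$. Then
$$h_s=g(UFNF^{-1})\,f(x-\eta/s).$$
For fixed $Z$ and $x$ near the support of $f$, we have $FNF^{-1}=I+O(e^{-cs})$. Thus
$$s(h_s-h_0)\to-g(U)\,\eta\cdot\nabla f(x)\tag{14}$$
uniformly in $(U,x)$, and for large $s$ the supports lie in a fixed compact set.

The same calculation for $Z$ near $I$ gives $|\nabla\chi_s|=O(1/s)$, and the support of $\chi_s$ has measure $O(s^p)$. By (5),
$$\int\!\!\int s^2(h_s-h_0)^2\,dU\,dx\le C\,d(I,ZZ')^2 .$$
By dominated convergence, (14) holds in $L^2(w\,dP\,dU\,dx)$, where $P$ is the law of $Z$. Choose a sequence of $s$ that attains the upper limit in the lemma. Passing to a subsequence, we may assume that (14) holds in $L^2(w\,dP)$ for almost every $(U,x)$.

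By (9) and (6),
$$s^{2-p}\int S\chi_s^2d\mu=\int\!\!\int Q_s\,dU\,dx,\qquad Q_s=-s^2E[h_s^2X_{\Phi(T)}]\le s^2E[w(h_s-h_0)^2].$$
The upper bound converges to $g^2E[w(\eta\cdot\nabla f)^2]$, both almost everywhere and in $L^1$. By Fatou's lemma it is enough to bound $\limsup Q_s$ pointwise. The limit of the upper bound vanishes almost everywhere on $\{h_0=0\}$, so we may assume $h_0\ne0$.

Put $M_s=E[h_s^2Z'Z]/E[h_s^2]$. Since $\operatorname{Cov}(\log z_{ii},z_{ii}^2)=1$, the matrix $E[\eta_i(Z'Z-B)]$ has $b_i$ in position $(i,i)$ and zeros elsewhere. Also $1+\|Z'Z\|\le Cw$. Hence (14) gives
$$E[h_s^2]\to g^2f^2,\qquad s(M_s-B)\to-2B\operatorname{diag}(\nabla f/f).$$
By (8),
$$Q_s=s^2E[h_s^2]\,\big[-\operatorname{tr}\{(M_s-B)(\Phi(T)-D)\}-L_1(\Phi(T),D)\big].$$
The bracket is largest at $\Phi(T)=M_s^{-1}$, where it equals $\operatorname{tr}DM_s-\log|DM_s|-p$. Therefore $\limsup Q_s\le2g^2|\nabla f|^2$.

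If the estimator has tail $\gamma$, then (13) and Lemma 5 give
$$\Phi(T)=O\Psi O'=D+s^{-1}D\operatorname{diag}\gamma(x)+o(1/s).$$
In that case $Q_s\to g^2(2f\gamma\cdot\nabla f-\frac12|\gamma|^2f^2)$. Integration proves both claims. ∎

**Proof of Theorem 6**

Clearly (ii) implies (i). Assume (i). By (13), $S\ge0$ on the support of $\chi_s$ for large $s$. Lemma 6 gives
$$\tfrac12\int|\gamma|^2f^2\,dx\le\int\gamma\cdot\nabla(f^2)\,dx,\qquad f\in C_c^\infty(\mathcal C).\tag{15}$$
Given a test function $\phi\ge0$, take $f=f_1\sqrt{\phi+\alpha}$, where $f_1=1$ on the support of $\phi$, and let $\alpha\downarrow0$. This proves (iii).

Now assume (iii), and hence (15). We smooth $\gamma$ and then mix it with a strict solution, in order to absorb the cubic term in Lemma 3.

Fix $f_0\in C_c^\infty(\mathcal C)$ with $\int f_0^2=1$. For large $A$ put $f_A(x)=A^{-p/2}f_0(x/A)$ and
$$\bar\gamma(y)=\int\gamma(y+x)f_A(x)^2dx,\qquad y\in\overline{\mathcal C}.$$
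This field is smooth. By (15) and the Schwarz inequality,
$$\mathcal D\bar\gamma\le0,\qquad|\bar\gamma|^2\le\int|\gamma(y+x)|^2f_A(x)^2dx\le16\int|\nabla f_A|^2dx=C/A^2 .$$
By homogeneity, $s\bar\gamma(sx)\to\gamma(x)$ locally uniformly on $\mathcal C$.

Next put
$$m(y)=\Big\{\sum_{i<p}(A+\delta_iy_i-\delta_{i+1}y_{i+1})^{-1}\Big\}^{-1},\qquad\beta=\nabla\log m .$$
The function $m$ is concave and is comparable to $A+\operatorname{dist}(y,\partial\mathcal C)$. Its gradient is a combination of $p-1$ fixed linearly independent vectors, with nonnegative coefficients whose sum lies in $[1/(p-1),1]$. Therefore, with constants free of $A$,
$$c/m\le|\beta|\le C/m,\qquad\mathcal D\beta=2\Delta m/m-|\beta|^2\le-|\beta|^2 .$$

Let $d_\beta$ be the path distance on $\overline{\mathcal C}$ with length element $|\beta|\,|dy|$. Define the mixing weight
$$\varepsilon(y)=32\sup_{x\in\overline{\mathcal C}}\{|\bar\gamma(x)|+|\beta(x)|\}\,e^{-d_\beta(y,x)/4}.$$
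It is locally Lipschitz, and
$$32(|\bar\gamma|+|\beta|)\le\varepsilon\le C/A,\qquad|\nabla\varepsilon|\le\varepsilon|\beta|/4\quad\text{a.e.}$$

We claim that $\varepsilon(sx)\to0$ locally uniformly for $x\in\mathcal C$. Along a path from $sx$ of bounded $d_\beta$-length, $\log m$ changes by a bounded amount. So $m$ stays of order $s$, and the Euclidean length of the path is $O(s)$. The endpoint therefore lies in $sK$ for a fixed compact $K\subset\mathcal C$, where $|\bar\gamma|+|\beta|=O(1/s)$. Points at distance more than $d_0$ contribute at most $Ce^{-d_0/4}$ to the supremum. This proves the claim.

Put $\xi=(1-\varepsilon)\bar\gamma+\varepsilon\beta$, with $A$ so large that $\varepsilon\le1/2$ and $|\xi|\le\varepsilon_0$. Then
$$\begin{aligned}\mathcal D\xi&=(1-\varepsilon)\mathcal D\bar\gamma+\varepsilon\mathcal D\beta-\varepsilon(1-\varepsilon)|\bar\gamma-\beta|^2+2\nabla\varepsilon\cdot(\beta-\bar\gamma)\\&\le(1-\varepsilon)\mathcal D\bar\gamma-\tfrac14\varepsilon\,(|\beta|^2+|\bar\gamma-\beta|^2).\end{aligned}$$
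Since $|\xi|\le\varepsilon/32$ and $|\xi|^2\le2(|\beta|^2+|\bar\gamma-\beta|^2)$, we obtain
$$-\tfrac12\mathcal D\xi-|\xi|^3\ge-\tfrac12(1-\varepsilon)\mathcal D\bar\gamma+\tfrac1{16}\varepsilon|\beta|^2\ge0 .\tag{16}$$
By Lemma 3, $\hat\Sigma_\xi$ is minimax. It has tail $\gamma$, because $s\xi(sx)\to\gamma(x)$ locally uniformly. ∎

**Proof of Theorem 7**

Put $\tau=\kappa+(p-2)/2$, so that the constant in the theorem is $2\tau^2$. Suppose that $S\ge c/|y|^2$ whenever $\rho$ is sufficiently small. By (13) and Lemma 6,
$$c\int\frac{f^2}{|x|^2}\,dx\le2\int|\nabla f|^2dx,\qquad f\in C_c^\infty(\mathcal C).$$
Take $f(x)=|x|^{-(p-2)/2}f_1(\log|x|)f_2(x/|x|)$. The ratio of $\int|\nabla f|^2$ to $\int f^2/|x|^2$ is $(p-2)^2/4$ plus the Rayleigh quotients of $f_1$ and $f_2$. Its infimum is
$$(p-2)^2/4+\kappa(\kappa+p-2)=\tau^2 .$$
Thus $c\le2\tau^2$, which proves the first claim.

Let $e_1>0$ be the first Dirichlet eigenfunction of the spherical domain. Put
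$$u(y)=|y|^{-(p-2)/2}e_1(y/|y|),\qquad\gamma=2\nabla\log u .$$
Then $\mathcal D\gamma=4\Delta u/u=-4\tau^2/|y|^2$. Construct $\xi$ as in the preceding proof. By Jensen's inequality, as $|y|\to\infty$ in $\overline{\mathcal C}$,
$$-\tfrac12\mathcal D\bar\gamma(y)\ge2\tau^2\int\frac{f_A(x)^2}{|y+x|^2}\,dx=\frac{2\tau^2+o(1)}{|y|^2}.$$

At each $y$, either $|\beta|^2/16\ge2\tau^2/|y|^2$, or $m(y)\ge c'|y|$ for a fixed $c'>0$. In the second case $y/|y|$ stays in a compact subset of $\mathcal C$ as $|y|\to\infty$, and so $\varepsilon(y)\to0$. In both cases the left side of (16) is at least $(2\tau^2+o(1))/|y|^2$.

By Lemma 1 of Takemura and Sheena (2002), $y(W)-y(\Sigma)$ is bounded in probability, uniformly in $\Sigma$. Since (16) is nonnegative everywhere, Lemma 3 gives
$$\liminf_{|y(\Sigma)|\to\infty}|y(\Sigma)|^2S(\Sigma)\ge2\tau^2 .$$
Equality follows from the first claim, because $\rho\to0$ implies $|y|\to\infty$. ∎

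## A Proof of Lemma 2

We use the classical method of rearrangement. For a related inequality on hyperbolic space, with a weight depending on the distance to a point, see Berchio et al. (2017).

Let $\phi\ge0$ be Lipschitz with compact support. Applying (3) to $\phi\psi^{-2}$, by approximation, gives $\int(\langle A_0,\nabla\phi\rangle+|a|^2\phi)\,d\nu=0$. Hence
$$\int|\nabla\phi|\,d\nu\ge|a|\int\phi\,d\nu .$$
The space $\mathcal P$ is complete, simply connected and nonpositively curved, of dimension $k=p(p+1)/2$. It therefore also satisfies the Sobolev inequality $\int|\nabla\phi|\,d\nu\ge c_p\|\phi\|_{L^{k/(k-1)}}$ of Hoffman and Spruck (1974). Put
$$I(v)=\max\{|a|v,\ c_pv^{1-1/k}\}.$$

For $v<v'$, apply the two inequalities to
$$\phi=\min\{(|f|-f^*(v'))_+,\ f^*(v)-f^*(v')\}.$$
This gives
$$I(v)\{f^*(v)-f^*(v')\}\le\int_{f^*(v')<|f|<f^*(v)}|\nabla f|\,d\nu .$$
The domain of integration has measure at most $v'-v$. So $f^*$ is locally Lipschitz on $(0,\infty)$. The Schwarz inequality and summation over fine partitions yield
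$$\int_0^\infty I(v)^2\{(f^*)'(v)\}^2dv\le\int|\nabla f|^2d\nu .$$

Choose $x_0$ so that $I(v)^2\ge2|a|^2v^2$ for $v\le e^{x_0}$, and put $F(x)=e^{x/2}f^*(e^x)$. Then $\int f^2d\nu=\int F^2dx$, and
$$\int v^2\{(f^*)'\}^2dv=\int(F'-F/2)^2dx=\int(F'^2+F^2/4)\,dx .$$
Since $\sigma_p=|a|^2/4$, it follows that
$$\mathcal E(f)\ge|a|^2\Big\{\int_{-\infty}^\infty F'^2dx+\int_{-\infty}^{x_0}(F'-F/2)^2dx\Big\}.$$
Here $|a|>0$ because $p\ge2$. Thus $\int_{-\infty}^{x_0}F^2dx$ and $F(x_0)^2=2\int_{-\infty}^{x_0}FF'dx$ are at most $C_p\mathcal E(f)$. The one-dimensional Hardy inequality gives
$$\int_{x_0}^\infty\frac{\{F(x)-F(x_0)\}^2}{(x-x_0)^2}\,dx\le4\int F'^2dx .$$
Together these bounds show that $\int F^2(1+x_+)^{-2}dx\le C_p\mathcal E(f)$. The substitution $v=e^x$ completes the proof. ∎

## B Proof of Lemma 5

For a set $J$ of $k$ indices, let $O_J$ and $G_J$ be the minors formed from the first $k$ rows and the columns in $J$. Since $TO=GL^{1/2}$ and $T$ is lower triangular,
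$$|W_{[k]}|\,O_J^2=G_J^2\prod_{j\in J}l_j .$$
By the Cauchy–Binet formula, $\sum_JO_J^2=\sum_JG_J^2=1$. The choice $J=\{1,\dots,k\}$ gives the bound on $\zeta(W)$.

For every other $J$ we have $\prod_{j\in J}l_j\le r(W)\,l_1\cdots l_k$. Summing over these sets gives
$$1-(\det O_{[k]})^2\le r(W)\zeta(W).$$
For $i\ne j$ take $k=\min(i,j)$. One row or column of $O_{[k]}$ has squared length at most $1-o_{ij}^2$, and all have length at most one. Hadamard's inequality gives $(\det O_{[k]})^2\le1-o_{ij}^2$, and the lemma follows. ∎
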